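# Counting the Briber's Mistakes: A Short Proof of the Noised-Tally Bound for B-Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A weighted vote can be reported by publishing a noised tally next to the true winner. Breckenridge et al. bounded how well a briber can target payments under this mechanism. In a binary vote with independent voters and independent additive noise, voting $\mathsf{yes}$ raises a voter's chance of being paid by at most $\Delta+(1-\Delta)\tau$. Here $\Delta$ is the probability that the voter is pivotal, and $\tau$ is the total variation distance between the noise and its shift by the voter's weight.

We prove this theorem from one identity and one pointwise inequality, by applying Le Cam's two-point argument to the briber's *payment mistakes*. The proof needs no description of the optimal briber and no calculation for the pivotal case. The same argument covers arbitrary independent additive noise and multi-choice ballots, with $\Delta$ replaced by the probability that a switch of ballots changes the winner. We also show that the binary bound is the best possible in terms of pivotality, the voter's weight and the noise density alone.

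## 1 Introduction

Secret ballots do not keep weighted votes secret, because an exact sum of known weights often identifies its summands. Breckenridge et al. [1] documented this leakage in decentralized autonomous organizations (DAOs). They proposed to measure it by *B-privacy*, the cost of buying an outcome when bribes may depend only on the published tally.

Their defense is the *corrected noised tally*, which perturbs the vote count but announces the winner exactly. The exact winner makes the mechanism usable. It also takes the mechanism outside differential privacy, as a small electorate shows.

**Example 1** (Winner leakage). Alice has weight 1, and Bob and Carol each have weight 2. If Bob and Carol disagree, the announced winner is Alice's ballot, however much noise is added. If they agree, the winner does not depend on Alice, and her ballot only shifts the noised count by 1.

The main analytic result of [1] says that, on average over the other voters, the winner costs a voter no more than her probability of being pivotal, and the noise protects her the rest of the time. We give a simpler proof of that result.

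**Counting mistakes.** A briber who wants $\mathsf{yes}$ can err in two ways: by failing to pay a $\mathsf{yes}$ vote, or by paying a $\mathsf{no}$ vote. The two error probabilities add up to one minus the briber's advantage. Now suppose that both votes can produce the same published outcome. Whatever the briber does on seeing that outcome, it commits one of the two errors. We count these forced errors and discard all others. This already gives the full bound.

**Limitation:** Like the original theorem, our statements concern a single voter's incentive, given the other voters' strategies. We do not compute equilibria or revisit the experiments of [1].

### Contributions

After discussing earlier work (Section 2) and fixing the model (Sections 3 and 4), we give the following.

- **A short proof:** We prove the bound of [1, Theorem 10] for binary votes with independent voters and noise, directly from the definitions (Section 5).
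- **Wider scope:** We observe that the same proof handles any independent additive noise and any pair of options on a multi-choice ballot (Section 5.2).
- **Sharpness:** For each fixed noise density, we give three-voter electorates that come arbitrarily close to the binary bound (Section 5.3).

The main proof is complete in Section 5. Appendix A proves the two supplements, which the main proof does not use.

## 2 Related Work

**B-privacy.** The model, the mechanism and the bound are due to Breckenridge et al. [1]. Our statement numbers and comparisons refer to their September 2025 arXiv version. We have not examined the proofs in the later conference version [2]. We keep two ideas from their proof: conditioning on the other voters' total, and noting that a non-pivotal voter leaves the winner unchanged. They also express the optimal margin through the overlap of two distributions when they study plausible deniability [1, Theorem 9], but they do not use that expression for the noised tally.

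**Hypothesis testing.** The two errors of any test sum to at least the overlap of the two densities being tested. This is the classical inequality behind Le Cam's two-point method [8, 12]. Our proof applies its usual pointwise argument with the other ballots held fixed, and we claim no novelty for the technique. Testing errors also underlie the composition theorems of Kairouz, Oh and Viswanath [7] and of Ghazi and Issa [5], where products of the form $(1-\delta_1)(1-\delta_2)$ are familiar.

**Exact disclosures.** Gong and Meng [6] study differential privacy [4] when some statistics must be released exactly. Liu et al. [10] obtain privacy for deterministic voting rules from the observer's uncertainty about the ballots. Li and Li [9] give a verifiable protocol that reveals only the decision of a weighted vote.

**Vote buying.** The link between pivotality and the price of a vote predates B-privacy; see Dal Bó [3] and, more recently, Louis-Sidois and Musolff [11].

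## 3 Voting Framework

We use the model of [1]. There are $n$ voters. Voter $j$ has weight $w_j>0$ and casts a ballot $c_j\in\{\mathsf{yes},\mathsf{no}\}$. Let $W=\sum_j w_j$. When the $\mathsf{yes}$ ballots have total weight $s$, the winner $\mathsf{win}(s)$ is $\mathsf{yes}$ if $s>W/2$ and $\mathsf{no}$ if $s<W/2$. Ties go to a fixed option, and either choice will do.

**Definition 1** (Corrected noised tally). Let $Z\sim\nu$ be real-valued noise, independent of the ballots. The algorithm $\mathsf{tally}_{\mathsf{noised}(\nu)+}$ publishes the outcome
$$
\bigl(s+Z,\ \mathsf{win}(s)\bigr),\qquad s=\sum_{j:\,c_j=\mathsf{yes}}w_j .
$$

We write $\varphi$ for the density of $\nu$; in [1], $\varphi(u)$ is written $\Pr[Z=u]$. Section 5.2 covers noise without a density.

## 4 B-Privacy: Definitions

### 4.1 Bribery game

Each voter $j$ privately and independently draws a utility $U_j^{\mathsf{no}}$ for a $\mathsf{no}$ win; a $\mathsf{yes}$ win is worth 0. An adversary announces a bribe $b_j$ and a *condition function* $f_j$ for each voter. The voters then vote simultaneously, and voter $j$ is paid with probability $f_j(o)$ when the outcome is $o$. We allow any measurable $f_j$ with values in $[0,1]$, which includes the $\{0,1\}$-valued functions of [1]. B-privacy is the least budget $\sum_j b_j$ that makes $\mathsf{yes}$ win with a prescribed probability at equilibrium.

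We need only one feature of this game: the law of the other ballots does not depend on voter $i$'s choice. Our upper bounds therefore hold at every strategy profile, and in particular at every equilibrium.

### 4.2 Pivotality and bribe margin

Fix a voter $i$. Probabilities below are over the other ballots, the noise and any randomness in the payment, with $c_i$ held at the indicated value.

**Definition 2** (Pivotality and bribe margin [1]). The *pivotality* and the *bribe margin* of voter $i$ are
$$
\begin{aligned}
\Delta_i&=\Pr[\mathsf{no}\text{ wins}\mid c_i=\mathsf{no}]-\Pr[\mathsf{no}\text{ wins}\mid c_i=\mathsf{yes}],\\
\alpha_i&=\Pr[i\text{ is paid}\mid c_i=\mathsf{yes}]-\Pr[i\text{ is paid}\mid c_i=\mathsf{no}].
\end{aligned}
$$

Switching from $\mathsf{no}$ to $\mathsf{yes}$ changes the voter's expected payoff by $\alpha_ib_i-\Delta_iU_i^{\mathsf{no}}$. An upper bound on $\alpha_i$ thus limits the incentive that a given bribe can create.

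## 5 Noised Tally Algorithms

**Theorem 3** (Bribe margin bound; Breckenridge et al. [1, Theorem 10]). *In the binary bribery game with tally algorithm $\mathsf{tally}_{\mathsf{noised}(\nu)+}$ and noise density $\varphi$, every condition function for voter $i$, and hence the optimal one, has*
$$
\alpha_i\le\Delta_i+(1-\Delta_i)\,\tau_i,
\qquad\text{where}\quad
\tau_i=\int_{-\infty}^{\infty}\max\bigl(\varphi(u-w_i)-\varphi(u),\,0\bigr)\,du .
$$

*Proof.* Let $f$ be the condition function and $T$ the $\mathsf{yes}$ weight of the other voters. Put $V_{\mathsf{yes}}=\mathsf{win}(T+w_i)$ and $V_{\mathsf{no}}=\mathsf{win}(T)$. The outcome is $(T+w_i+Z,V_{\mathsf{yes}})$ if $i$ votes $\mathsf{yes}$, and $(T+Z,V_{\mathsf{no}})$ otherwise. Since $Z$ is independent of $T$,
$$
\begin{aligned}
1-\alpha_i
&=\Pr[i\text{ is not paid}\mid c_i=\mathsf{yes}]+\Pr[i\text{ is paid}\mid c_i=\mathsf{no}]\\
&=\mathbb{E}_T\int\Bigl[\bigl(1-f(T+u,V_{\mathsf{yes}})\bigr)\,\varphi(u-w_i)+f(T+u,V_{\mathsf{no}})\,\varphi(u)\Bigr]du .
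\end{aligned}
$$
The integrand is never negative. When $V_{\mathsf{yes}}=V_{\mathsf{no}}$, it is a weighted average of $\varphi(u-w_i)$ and $\varphi(u)$, and so is at least their minimum. Hence
$$
1-\alpha_i\ \ge\ \Pr[V_{\mathsf{yes}}=V_{\mathsf{no}}]\int\min\bigl(\varphi(u-w_i),\varphi(u)\bigr)\,du .
$$
The first factor is $1-\Delta_i$, because a $\mathsf{yes}$ vote can change the winner only from $\mathsf{no}$ to $\mathsf{yes}$. The second is $1-\tau_i$, because $\min(x,y)=x-\max(x-y,0)$ and $\varphi$ integrates to 1. So $1-\alpha_i\ge(1-\Delta_i)(1-\tau_i)$, which is the claim. ∎

**Intuition.** The bound is really a product. A voter is hidden when she is not pivotal *and* the noise falls in the mass shared by its two shifts. The first condition concerns only the other ballots and the second only the noise, so their probabilities multiply.

**Comparison with the original proof.** The argument in [1, Appendix A.5] starts from a formula for the optimal briber's margin, which is a separate result [1, Theorem 7]. It expands that formula over noised counts, winners and values of $T$, and moves a positive part inside the sum over $T$. It then evaluates the pivotal and non-pivotal terms in two calculations and recombines them.

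Those steps serve to control a *difference* of probabilities. Passing to the *sum* of the two errors makes every term nonnegative. The pivotal terms can then be dropped without being evaluated, and no positive part has to be exchanged with a sum. The optimal briber never appears, because a weighted average is at least the minimum whatever its weights are.

### 5.1 Laplace noise

Let $\varphi(u)=e^{-|u|/\lambda}/(2\lambda)$. The two shifted densities cross at $u=w_i/2$, so the integral of their minimum is $2\Pr[Z>w_i/2]=e^{-w_i/(2\lambda)}$. Theorem 3 becomes
$$
\alpha_i\le 1-(1-\Delta_i)\,e^{-w_i/(2\lambda)},
$$
which is the bound used for the experiments in [1, Appendix B].

### 5.2 Other noise and other ballots

The main inequality in the proof used neither the majority rule nor the fact that the count is one-dimensional. To state what it gives in general, let $C$ be any finite set of options. Suppose that ballot $c$ of voter $j$ contributes a vector $x_j(c)\in\mathbb{R}^k$ to the count. Let $V$ be any deterministic function of the ballots, such as a plurality winner subject to a quorum.

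**Theorem 4** (General additive tallies). *Suppose the outcome is $\bigl(Z+\sum_jx_j(c_j),\,V(c_1,\dots,c_n)\bigr)$, where $Z$ is any random vector independent of the ballots, and the law of the other ballots does not depend on $c_i$. Fix $a,a'\in C$. Let $\pi$ be the probability that switching $c_i$ between $a$ and $a'$ changes $V$, and let $\tau$ be the total variation distance between $Z+x_i(a)$ and $Z+x_i(a')$. Then every condition function satisfies*
$$
\Pr[i\text{ is paid}\mid c_i=a]-\Pr[i\text{ is paid}\mid c_i=a']\le\pi+(1-\pi)\tau .
$$

Appendix A.1 records the changes of notation. For a binary majority vote, $\pi=\Delta_i$, so Theorem 3 also holds for discrete or singular noise, with $\tau_i$ read as a total variation distance.

### 5.3 Sharpness

Discarding the pivotal terms may look wasteful. In the worst case it loses nothing.

**Theorem 5** (Sharpness). *Fix a noise density $\varphi$, a weight $w_1>0$, and numbers $\delta\in(0,1)$ and $\varepsilon>0$. There is a three-voter bribery game under $\mathsf{tally}_{\mathsf{noised}(\nu)+}$, with a condition function and an equilibrium, in which $\Delta_1=\delta$ and*
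$$
\alpha_1\ge\delta+(1-\delta)\tau_1-\varepsilon .
$$

The proof is in Appendix A.2. It keeps the noise fixed while the other two weights grow, so it does not assert sharpness when the noise is scaled with $W$, as in the experiments of [1].

## 6 Conclusion

The bound for corrected noised tallies follows from one observation: a briber must err on any outcome that both votes could have produced. Two questions remain outside this argument.

- **Hiding among other voters:** The proof would work even if the briber saw every other ballot. Sharper bounds for particular electorates must use the briber's uncertainty about those ballots.
- **Multi-choice equilibria:** Theorem 4 bounds the margin between any two options. Turning these margins into bribery costs requires an analysis of the multi-choice game.

## A Additional Proofs

### A.1 General additive tallies

*Proof of Theorem 4.* Let $\mu$ be the sum of the laws of $Z+x_i(a)$ and $Z+x_i(a')$, and let $g$ and $g'$ be their densities with respect to $\mu$. Then $\tau=\int\max(g-g',0)\,d\mu$, so $\int\min(g,g')\,d\mu=1-\tau$.

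Put $T=\sum_{j\ne i}x_j(c_j)$, and let $V_a$ and $V_{a'}$ be the values of $V$ under the two ballots. Write $f$ for the condition function and $\alpha$ for the difference to be bounded. Taking the expectation over the other ballots,
$$
1-\alpha=\mathbb{E}\int\Bigl[\bigl(1-f(T+u,V_a)\bigr)g(u)+f(T+u,V_{a'})\,g'(u)\Bigr]d\mu(u).
$$
The integrand is nonnegative, and it is at least $\min(g(u),g'(u))$ when $V_a=V_{a'}$. Hence $1-\alpha\ge(1-\pi)(1-\tau)$. ∎

### A.2 Sharpness of the bound

*Proof of Theorem 5.* Give voters 2 and 3 weight $L>2w_1$ each, and offer them no bribe. The map $(p_2,p_3)\mapsto p_2(1-p_3)+p_3(1-p_2)$ is continuous on $(0,1)^2$ and takes values arbitrarily close to 0 and to 1. We can therefore choose $p_2,p_3\in(0,1)$ at which it equals $\delta$. For $j=2,3$, let $U_j^{\mathsf{no}}$ be normal with $\Pr[U_j^{\mathsf{no}}\le0]=p_j$. Voter 1 may have any normal utility distribution and any bribe.

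Pivotalities are nonnegative, so for an unbribed voter it is a best response to vote $\mathsf{yes}$ exactly when $U_j^{\mathsf{no}}\le0$. With voter 1 also playing a best response, we have an equilibrium. In it, the $\mathsf{yes}$ weight $T$ of voters 2 and 3 lies in $\{0,L,2L\}$. Since $W/2=L+w_1/2$, voter 1 is pivotal exactly when $T=L$. Thus $\Delta_1=\delta$.

First suppose that the briber knows $T$ as well as the outcome $(x,v)$.

- If $T=L$, it pays exactly when $v=\mathsf{yes}$. The conditional margin is 1.
- Otherwise, it pays exactly when $\varphi(x-T-w_1)>\varphi(x-T)$. The conditional margin is $\tau_1$, by the definition of $\tau_1$.

This rule has margin $\delta+(1-\delta)\tau_1$.

The actual briber uses the same rule with $T$ replaced by the point of $\{0,L,2L\}$ nearest to $x$, taking the smaller point in a tie. Under either vote, $|x-T|\le|Z|+w_1$, so this estimate is correct unless $|Z|\ge L/2-w_1$. Each of the two payment probabilities therefore changes by at most $\Pr[|Z|\ge L/2-w_1]$, and
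$$
\alpha_1\ge\delta+(1-\delta)\tau_1-2\Pr\bigl[|Z|\ge L/2-w_1\bigr].
$$
For $L$ large enough, the subtracted term is at most $\varepsilon$. ∎
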